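# EXACT BANDWIDTH CONDITIONS IN KERNEL ESTIMATION FOR LOCALLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n\}_{n\ge0}$ be a Markov chain on $E\subset R^d$ with stationary distribution $f\,d\nu$. Suppose that its transition probabilities converge in total variation from every state, uniformly near a $\nu$-continuity point $x$ of $f$, at no prescribed rate. For localized nonnegative weights and any initial distribution, we prove consistency of kernel estimates of $f(x)$ under the bandwidth conditions of the independent case. Suppose also that $\nu\{x\}=0$, $f(x)>0$ and the local covariances converge. Then the usual central limit theorem holds if and only if $\gamma_n\sum_{k\le\sqrt{n/\gamma_n}}\beta_k\to0$, where $\gamma_n$ is the $\nu$-measure of the window and $\beta_k$ are the coefficients of absolute regularity. For monotone, rapidly decaying weights and polynomially decreasing $\gamma_n$, a series of the same kind decides whether the law of the iterated logarithm holds.

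*Key words and phrases:* Kernel estimator, general state space, absolute regularity, regeneration, asymptotic normality, law of the iterated logarithm.

## 1. Introduction

Kernel estimation from a Markov chain goes back to Roussas (1969) and Rosenblatt (1970). Yakowitz (1989) and Athreya and Atuncar (1998) replaced mixing assumptions by recurrence assumptions. Campos and Dorea (2005) allowed the stationary distribution $\pi$ to have a density $f$ with respect to a $\sigma$-finite measure $\nu$, and studied

$$f_n(x)=\frac1n\sum_{k=1}^nW(h_n,x,X_k),\qquad h_n\downarrow0. \tag{1.1}$$

Put $\gamma_n=\nu\{y:|y-x|\le h_n\}$. Their Theorem 4.1 assumes that $P^k(y,\cdot)\to\pi$ geometrically and uniformly over the whole state space. It gives quadratic mean consistency, strong consistency when $\sum_n\exp(-cn\gamma_n^2)<\infty$ for all $c>0$, and asymptotic normality when there are continuous transition densities.

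Other work gives sufficient conditions that permit polynomial rates. Bosq, Merlevède and Peligrad (1999) obtained asymptotic normality for strongly mixing sequences with $\sum k\alpha_k<\infty$ and bounded joint densities. Longla, Peligrad and Sang (2015) treated reversible chains under a covariance condition. Azaïs, Delyon and Portier (2018) and Bertail and Portier (2019) proved uniform bounds when a return time has a moment of order greater than two.

We require uniform convergence only for starting points near $x$, and we impose no rate. Our aim is to decide, for each such chain and each bandwidth, whether the classical limit laws hold. With $\|\cdot\|$ the supremum over Borel sets, let

$$\beta_0=1,\qquad \beta_k=\int\|P^k(y,\cdot)-\pi\|\,\pi(dy),\qquad B(t)=\sum_{0\le k\le t}\beta_k,$$

and write $\bar f_n(x)=\int W(h_n,x,y)\pi(dy)$. For weights satisfying Condition 1 below and any initial distribution, the results are as follows.

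* The estimate is consistent in every $L^p$ when $n\gamma_n\to\infty$. It is strongly consistent when $\sum_n\exp(-cn\gamma_n)<\infty$ for all $c>0$, and, for monotone weights, when $n\gamma_n/\log\log n\to\infty$ (Theorem 3.1).
* Let $\nu\{x\}=0$ and $f(x)>0$, and let the local covariances converge (Condition 2). Then $\sqrt{n\gamma_n}\,(f_n(x)-\bar f_n(x))$ has the usual normal limit **if and only if**
$$\Gamma_n:=\gamma_nB\big(\sqrt{n/\gamma_n}\big)\to0. \tag{1.2}$$
It is tight if and only if $\Gamma_n$ is bounded (Theorem 4.1).
* If, in addition, the weights are monotone and decay rapidly, and $\gamma_n$ decreases polynomially, the law of the iterated logarithm holds **if and only if**
$$\sum_{n\ge3}\frac{\gamma_n}{n\log\log n}\,B\big(\sqrt{n\log\log n/\gamma_n}\big)<\infty \tag{1.3}$$
(Theorem 4.2).

The coefficients $\beta_k$ need not be summable. Indeed, since $B(t)=o(t)$, (1.2) holds for every such chain if $n\gamma_n\to\infty$ slowly enough. When $\beta_k\asymp k^{-b}$ and $\gamma_n\asymp n^{-\alpha}$, with $b,\alpha\in(0,1)$, both criteria reduce to $\alpha>(1-b)/(1+b)$.

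A dichotomy between small and large bandwidths is known for long-memory Gaussian and linear processes (Ho (1996), Wu and Mielniczuk (2002)). Karlsen and Tjøstheim (2001) applied regeneration to kernel sums of null recurrent chains, using a random normalization. With the deterministic normalization of (1.1), the number of regenerations contributes a second error term. We determine its size from the $\beta_k$ and show that it is asymptotically independent of the local error, so that the two cannot cancel. To our knowledge the criteria (1.2) and (1.3) are new.

Section 2 contains the assumptions and auxiliary results, Section 3 deals with consistency, and Section 4 with the two criteria.

## 2. Preliminaries

Let $E\subset R^d$ be a Borel set and $\pi(dy)=f(y)\nu(dy)$. The point $x$ is fixed and the initial distribution is arbitrary. We write $\pi(g)=\int g\,d\pi$ and $W_n=W(h_n,x,\cdot)$. The letter $c$ denotes positive constants, not depending on $n$, that may change from line to line.

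**DEFINITION 2.1.** We call $x$ a $\nu$-continuity point of $f$ if, for every $\epsilon>0$, we have $|f-f(x)|\le\epsilon$ $\nu$-a.e. on some ball centred at $x$.

**DEFINITION 2.2.** The chain is *locally ergodic at $x$* if $\|P^k(y,\cdot)-\pi\|\to0$ for every $y\in E$, uniformly on a Borel set $C$ that contains a neighbourhood of $x$ in $E$.

Convergence from every state means that the chain is aperiodic and positive Harris recurrent. For such a chain, local uniformity follows from Dini's theorem if some $P^m(y,\cdot)$ is continuous in total variation on a compact neighbourhood of $x$. It also follows from Foster's drift condition with a drift function bounded near $x$ (Meyn and Tweedie (2009), Section 14.3). The assumption of Campos and Dorea (2005) is the case $C=E$. By Egorov's theorem we may enlarge $C$ so that $\pi(C)>0$, and we do so.

**CONDITION 1.** The chain is locally ergodic at $x$, and $x$ is a $\nu$-continuity point of $f$. The $W_n$ are probability densities with respect to $\nu$. We have $0<\gamma_n<\infty$ and

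$$\gamma_nW_n\le K_1<\infty,\qquad n\gamma_n\to\infty,\qquad \epsilon_n:=\sup_{y\notin C}W_n(y)\to0,$$

with $\epsilon_n=0$ if $C=E$. For each $\delta>0$, the functions $W_n(y)1_{\{|y-x|>\delta\}}$ are uniformly bounded and tend to $0$ in $L^1(\nu)$.

**CONDITION 2.** For each $k\ge0$ the limit $r_k=\lim_n\gamma_n\,\pi(W_n\,P^kW_n)$ exists.

**CONDITION 3.** There are numbers $z_n\asymp\gamma_n$ such that $z_nW_n(y)$ is nonincreasing in $n$ for every $y$.

Condition 1 gives $\int W_n|f-f(x)|\,d\nu\to0$, and hence $\bar f_n(x)\to f(x)$. To see this, use Definition 2.1 near $x$, and away from $x$ split the integral according to whether $f$ exceeds a large constant.

*Remark 1.* (a) Campos and Dorea (2005) ask for pointwise convergence of $W_n1_{\{|y-x|>\delta\}}$, where we ask for convergence in $L^1(\nu)$. For finite $\nu$ their requirement implies ours. For infinite $\nu$ ours is needed even with independent data, as $W_n=h_n1_{[0,1/h_n]}$ on the line shows.

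(b) Let $\nu$ be Lebesgue measure on $R^d$ and $W_n(y)=h_n^{-d}K((y-x)/h_n)$, with $nh_n^d\to\infty$. The requirements on the weights in Condition 1 hold if $K$ is a bounded density and $|u|^dK(u)\to0$ as $|u|\to\infty$. Condition 3 holds if $K$ is nonincreasing along rays from the origin.

(c) The quantities in Condition 2 are bounded by $K_1\bar f_n(x)$, so the limits always exist along a subsequence. Suppose that $\nu\{x\}=0$ and $\gamma_n\int W_n^2d\nu\to\kappa$. Suppose also that each $P^k(y,\cdot)$ is the sum of $\varphi(y)^k\delta_y$ and a measure whose $\nu$-density is essentially bounded near $(x,x)$, with $\varphi$ continuous at $x$. Then $r_k=\kappa f(x)\varphi(x)^k$. Indeed, the absolutely continuous part contributes $O(\gamma_n)$ near $(x,x)$, and pairs with a coordinate far from $x$ contribute at most $2K_1\int_{|y-x|>\delta}W_nd\pi\to0$. The case $\varphi=0$ covers the continuous transition densities of Campos and Dorea (2005). The case $\varphi>0$ gives the variance inflation found by Sköld and Roberts (2003) for Metropolis chains.

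Condition 1 is assumed from now on. We use the splitting of Athreya and Ney (1978) and Nummelin (1984), in the retrospective form of Mykland, Tierney and Yu (1995). The chain has a small set of positive $\pi$-measure. Uniform convergence on $C$ therefore provides $m\ge1$, $\eta>0$ and a probability $\phi$ such that

$$P^m(y,\cdot)\ge\eta\phi,\qquad P^k(y,C)\ge\pi(C)/2\qquad(y\in C,\ k\ge m). \tag{2.1}$$

Put $s=\eta1_C$, and choose a measurable $\varrho:E^2\to[0,1]$ with $\varrho(y,z)P^m(y,dz)=s(y)\phi(dz)$. Let $\omega_1,\omega_2,\dots$ be independent uniform variables, independent of the chain. Call $lm$, $l\ge1$, a regeneration time if $\omega_l\le\varrho(X_{(l-1)m},X_{lm})$.

The regeneration times $T_0<T_1<\cdots$ are stopping times for $\mathcal F_k=\sigma(X_0,\dots,X_k,\ \omega_l:lm\le k)$, and the chain is Markov for this filtration. For $j\ge1$, the $j$-th cycle is $(X_k)_{T_{j-1}\le k<T_j}$. Its length is $\tau_j$, and $\Lambda_j(g)$ denotes the sum of $g$ over it. The next three results are known.

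**LEMMA 2.1.** (Nummelin (1984); Meyn and Tweedie (2009), Section 17.3) *The $T_j$ are finite a.s. From time $T_j$ on, the chain and its regeneration times evolve as under the initial distribution $\phi$, independently of $T_0,\dots,T_j$ and of $(X_k)_{k\le T_j-m}$. Thus the cycles are stationary and one-dependent, and the $\tau_j$ are i.i.d. copies of a variable $\tau$. Moreover, $\bar\tau=\mathbb E\tau<\infty$ and $\mathbb E\Lambda_j(g)=\bar\tau\pi(g)$ for bounded $g$.*

**LEMMA 2.2.** (Einmahl and Li (2008), Theorem 4) *Let $Y_1,\dots,Y_t$ be i.i.d. centred vectors in $R^q$ whose coordinates have variance at most $v$. For $\epsilon,u>0$,*

$$\mathbb P\Big(\max_{k\le t}\Big\|\sum_{l\le k}Y_l\Big\|_\infty\ge2\mathbb E\Big\|\sum_{l\le t}Y_l\Big\|_\infty+u\Big)\le\exp\Big\{\frac{-u^2}{2(1+\epsilon)tv}\Big\}+\frac{c_\epsilon t\,\mathbb E\|Y_1\|_\infty^3}{u^3},$$

*where $c_\epsilon$ depends only on $\epsilon$.*

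**LEMMA 2.3.** (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1) *If $Y_1,\dots,Y_t$ are i.i.d. in $R^q$ and $Y_{1,1}\ge\dots\ge Y_{1,q}\ge0$, then $\mathbb E\|\sum_{l\le t}(Y_l-\mathbb EY_l)\|_\infty\le c\,(t\,\mathbb EY_{1,1}^2)^{1/2}$ with an absolute constant $c$.*

Let $R_n=\max\{j:T_j\le n\}$, with $R_n=0$ if $n<T_0$. Then $R_n\le n$ and $R_n/n\to1/\bar\tau$ a.s. Also $n-T_{R_n}$ is tight, because $\mathbb P(n-T_{R_n}=k)\le\mathbb P(\tau>k)$ for $k\ge0$. Define

$$g_n=\gamma_nW_n1_C,\qquad U_j=U_j^{(n)}=\Lambda_j(g_n),$$

so that $0\le g_n\le K_1$ and $\pi(g_n)=\gamma_n(f(x)+o(1))$. For a finite stopping time $\rho$, let $H(\rho)$ be the number of visits to $C$ at times $k\ge\rho$ that precede the first regeneration strictly after $\rho$. For $n\ge T_0$,

$$0\le\sum_{k=1}^ng_n(X_k)-\sum_{j\le R_n}U_j\le K_1H(0)+U_{R_n+1}. \tag{2.2}$$

**LEMMA 2.4.** *There is a constant $c$ such that $\mathbb E(e^{H(\rho)/c}\mid\mathcal F_\rho)\le2$ for every finite stopping time $\rho$. Furthermore, for all integers $p,t\ge1$ and all $u>0$,*

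$$\mathbb EU_1^p\le p!\,c^p\gamma_n,\qquad \mathbb P\Big(\Big|\sum_{j\le t}(U_j-\mathbb EU_j)\Big|>u\Big)\le4\exp\Big\{\frac{-u^2}{c(t\gamma_n+u)}\Big\}. \tag{2.3}$$

PROOF. Suppose that $X_k\in C$, and let $k'$ be the multiple of $m$ in $[k+m,k+2m)$. By (2.1), $k'+m$ is a regeneration time with conditional probability at least $\eta\pi(C)/2$, given $\mathcal F_k$. Applying this at successive visits to $C$ that are at least $3m$ apart, we obtain

$$\mathbb P(H(\rho)>3ml\mid\mathcal F_\rho)\le(1-\eta\pi(C)/2)^l.$$

This proves the first assertion.

Telescoping the $p$-th powers of the sums $\sum_{i\le k<T_1}g_n(X_k)$ gives

$$U_1^p\le p\sum_{T_0\le i<T_1}g_n(X_i)\,(K_1H(i))^{p-1}.$$

Since $\{T_0\le i<T_1\}\in\mathcal F_i$, conditioning on $\mathcal F_i$ and using Lemma 2.1 proves the moment bound. The tail bound is Bernstein's inequality, applied separately to the odd and the even cycles. □

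The lengths of the cycles will enter through the function

$$G(t)=\mathbb E[\tau\min(\tau,t)].$$

It is nondecreasing, and $G(t)/t$ is nonincreasing. For $t\ge1$ define $d_t$ by $tG(d_t)=d_t^2$. This is a version of the $K$-function of Klass (1976). It satisfies

$$d_t\ge\sqrt t,\qquad d_{t'}\le d_t\sqrt{t'/t}\quad(1\le t'\le t). \tag{2.4}$$

The next lemma is a truncated form of the known relation between mixing coefficients and moments of return times (Bolthausen (1980), Chen (1999)).

**LEMMA 2.5.** *We have $B(t)\asymp G(t)$ for $t\ge1$.*

PROOF. Put $Q=P^m$, $\tilde Q=Q-s\otimes\phi$ and $\theta=\tau/m$. Let $p_k=\mathbb P(\theta>k)=\phi\tilde Q^k1$. The renewal sequence of $\theta$ is $u_0=1$, $u_k=\phi Q^{k-1}s$. It converges to $u=\pi(s)=1/\mathbb E\theta$, and $\pi=u\sum_k\phi\tilde Q^k$. Set

$$q_k=\pi\tilde Q^k1=u\sum_{j\ge k}p_j,\qquad \Delta_k=|u_k-u|.$$

Since $\beta_k$ is nonincreasing, $B(t)\asymp\sum_{k\le t}\beta_{mk}$. Changing the order of summation gives $G(t)\asymp\sum_{k\le t}q_k$. It remains to compare these two sums.

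With $p(z)=\sum_kp_kz^k$, the renewal equation yields

$$p(z)\sum_k(u_k-u)z^k=\sum_kq_{k+1}z^k.$$

The coefficients of $p$ are summable. Those of $1/p$ are absolutely summable by Wiener's lemma, because $\theta$ is aperiodic (Erdős, Feller and Pollard (1949)). Hence

$$\sum_{k\le t}\Delta_k\asymp\sum_{k\le t}q_{k+1}. \tag{2.5}$$

As $u\phi\le\pi$, we have $\Delta_k\le\|\phi Q^{k-1}-\pi\|\le\beta_{m(k-1)}/u$ for $k\ge1$. With (2.5), this gives $G(t)\le cB(t)$.

For the converse, decomposition at the last and at the first regeneration gives, respectively,

$$\|\phi Q^k-\pi\|\le\sum_{j\le k}\Delta_{k-j}p_j+q_{k+1},\qquad \beta_{mk}\le q_k+\sum_{j=1}^k(q_{j-1}-q_j)\|\phi Q^{k-j}-\pi\|.$$

Summing over $k\le t$ and using (2.5), we get $B(t)\le cG(t)$. □

**LEMMA 2.6.** *Let $V_j$ be a fixed function of the $j$-th cycle, with $\mathbb EV_j=0$ and $|V_j|\le\tau_j$. Put $V_N^*=\max_{t\le N}|\sum_{j\le t}V_j|$. For $N,A\ge1$ and $0<\epsilon\le1$,*

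$$\mathbb EV_N^*\le c\,d_N,\qquad \mathbb P(V_N^*>\epsilon A)\le\frac{cNG(A)}{\epsilon^2A^2},$$

*with an absolute constant $c$. In particular this applies to $V_j=(\tau_j-\bar\tau)/\bar\tau$.*

PROOF. Split $V_j$ into its parts on $\{\tau_j\le A\}$ and on $\{\tau_j>A\}$, and centre both. By Doob's inequality for the odd and the even cycles, the maximal partial sum of the first parts has second moment at most $cNG(A)$. That of the second parts has mean at most $2NG(A)/A$. Markov's inequality gives the second assertion, and the choice $A=d_N$ gives the first. □

## 3. Consistency under local ergodicity

The rate of ergodicity plays no part in this section.

**THEOREM 3.1.** (Consistency) *Under Condition 1, $\mathbb E|f_n(x)-f(x)|^p\to0$ for every $p\ge1$. Moreover, $f_n(x)\to f(x)$ a.s. in each of the following cases:*

(a) *$\sum_n\exp(-cn\gamma_n)<\infty$ for every $c>0$;*

(b) *Condition 3 holds and $n\gamma_n/\log\log n\to\infty$.*

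PROOF. (i) For $\lambda>0$ put $F_n(\lambda)=(n\gamma_n)^{-1}\sum_{j\le\lambda n/\bar\tau}U_j^{(n)}$. By (2.3), for fixed $\lambda,\epsilon>0$ and large $n$,

$$\mathbb P(|F_n(\lambda)-\lambda f(x)|>\epsilon)\le4\exp(-n\gamma_n/c). \tag{3.1}$$

Observations outside $C$ contribute at most $\epsilon_n$ to $f_n(x)$. Hence (2.2) and $R_n/n\to1/\bar\tau$ give, a.s.,

$$F_n(1-\epsilon)-o(1)\le f_n(x)\le F_n(1+\epsilon)+o(1).$$

This proves convergence in probability and, by the Borel–Cantelli lemma, case (a). Also

$$f_n(x)\le\epsilon_n+\frac{1}{n\gamma_n}\Big(K_1H(0)+\sum_{j\le n}U_j\Big),$$

and the right side is bounded in every $L^p$ by Lemma 2.4. Convergence in $L^p$ follows.

(ii) In case (b), $z_n=\int z_nW_nd\nu$ is nonincreasing, and eventually $z_n\ge1/n$. Partition the integers into the maximal intervals $[n',n'']$ on which $\lfloor\log_{1+\epsilon}n\rfloor$ and $\lfloor\log_{1+\epsilon}z_n\rfloor$ are both constant. There are $O(\log n)$ endpoints up to $n$. Since $\exp(-n\gamma_n/c)\le(\log n)^{-2}$ eventually, (3.1) is summable over the endpoints. Thus $F_n(\lambda)\to\lambda f(x)$ a.s. along them.

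For $n'\le n\le n''$, Condition 3 gives $W_{n''}/(1+\epsilon)\le W_n\le(1+\epsilon)W_{n'}$. Therefore

$$\frac{F_{n''}(\lambda/(1+\epsilon))}{1+\epsilon}\le F_n(\lambda)\le(1+\epsilon)F_{n'}(\lambda(1+\epsilon)).$$

Letting $\epsilon\downarrow0$ shows that $F_n(\lambda)\to\lambda f(x)$ a.s., and we conclude as in (i). □

*Remark 2.* Case (a) replaces $\gamma_n^2$ by $\gamma_n$ in the condition of Campos and Dorea (2005). For regular bandwidths, the growth condition in (b) is necessary already for independent observations (Deheuvels (1974)).

## 4. Limit laws under local ergodicity

In this section Conditions 1 and 2 hold and $\nu\{x\}=0$, so that $\gamma_n\to0$. Write

$$\xi_n=\sqrt{n\gamma_n}\,(f_n(x)-\bar f_n(x)),\qquad \sigma^2=r_0+2\sum_{k\ge1}r_k.$$

**PROPOSITION 4.1.** *The series defining $\sigma^2$ converges, and*

$$\gamma_n^{-1}\{\operatorname{var}(U_1)+2\operatorname{cov}(U_1,U_2)\}\to\bar\tau\sigma^2.$$

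PROOF. Since $\mathbb EU_1=O(\gamma_n)$, we may consider instead

$$\mathbb EU_1^2+2\mathbb EU_1U_2=\mathbb E\sum_{T_0\le i<T_1}g_n(X_i)\Big[g_n(X_i)+2\sum_{i<k<T_2}g_n(X_k)\Big]. \tag{4.1}$$

Fix $M$ and replace the range $i<k<T_2$ by $i<k\le i+M$. By the Markov property and Lemma 2.1, the right side becomes

$$\bar\tau\Big[\pi(g_n^2)+2\sum_{k=1}^M\pi(g_nP^kg_n)\Big]=\bar\tau\gamma_n\Big[r_0+2\sum_{k=1}^Mr_k+o(1)\Big].$$

Here we used Condition 2 and the bound $0\le\gamma_nW_n-g_n\le\epsilon_n\gamma_n$.

The terms added by this replacement have $T_2\le k<T_2+M$. By one-dependence, their expectation is at most

$$2\,\mathbb E[U_1(U_3+\dots+U_{M+2})]=O(M\gamma_n^2).$$

The terms removed sum to at most

$$2K_1\sum_{T_0\le i<T_1}g_n(X_i)\,(H(i)+H(T_1))\,1_{\{T_2>i+M\}}.$$

On $\{T_0\le i<T_1,\ X_i\in C\}$, restart the chain at the first multiple of $m$ not less than $i+M/2$. This gives

$$\mathbb P(T_2>i+M\mid\mathcal F_i)\le\sup_{y\in C,\,k\ge M/2}\|P^k(y,\cdot)-\pi\|+\mathbb P_\pi(T_1>M/2-m)=:\chi_M,$$

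and $\chi_M\to0$ by local ergodicity. By Lemma 2.4 and the conditional Cauchy–Schwarz inequality, the removed terms have expectation at most $c\gamma_n\sqrt{\chi_M}$.

Now (4.1) is $O(\gamma_n)$ by (2.3), so the partial sums of the nonnegative $r_k$ are bounded. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. □

To remove the one-dependence we shall fix $\ell\ge2$ and call the cycles $\ell,2\ell,\dots$ *separators*. The $\ell-1$ cycles preceding each separator form a *group*. The groups are i.i.d., and so are the separators. If $Y$ is the sum of the $U_j$ over a group, then Proposition 4.1 and (2.3) give

$$\limsup_n|\gamma_n^{-1}\operatorname{var}(Y)-\ell\bar\tau\sigma^2|\le c,\qquad \mathbb EY^3\le c_\ell\gamma_n, \tag{4.2}$$

where $c$ does not depend on $\ell$.

Put $a_n=\sqrt{n/\gamma_n}$, $e_n=a_n+d_n$ and $t_n=\lfloor n/\bar\tau\rfloor$. The two components of the error are

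$$L_n=\frac1{\sqrt{n\gamma_n}}\sum_{j\le t_n}(U_j-\mathbb EU_j),\qquad D_n=\frac1{e_n}\sum_{j\le t_n}(\tau_j-\bar\tau).$$

**PROPOSITION 4.2.** *We have $\mathbb E|D_n|\le c\,d_n/e_n$ and*

$$\frac{a_n}{e_n}\,\xi_n=\frac{a_n}{e_n}L_n-f(x)D_n+o_P(1). \tag{4.3}$$

*Furthermore, for all real $u$ and $v$,*

$$\mathbb Ee^{iuL_n+ivD_n}-e^{-\sigma^2u^2/2}\,\mathbb Ee^{ivD_n}\to0. \tag{4.4}$$

PROOF. (i) The bound on $D_n$ comes from Lemma 2.6. Since $\gamma_na_n=\sqrt{n\gamma_n}$, the left side of (4.3) is $S_n/(\gamma_ne_n)$, where $S_n=n\gamma_n(f_n(x)-\bar f_n(x))$.

Consider first $g_n'=\gamma_nW_n1_{E\setminus C}$, which is bounded by $\epsilon_n\gamma_n$. The cycle sums $\Lambda_j(g_n')-\tau_j\pi(g_n')$ are centred and bounded in absolute value by $\epsilon_n\gamma_n\tau_j$. By Lemma 2.6 and the tightness of $n-T_{R_n}$, the contribution of $g_n'$ to $S_n$ is $o_P(\gamma_nd_n)$.

By (2.3) with $p=3$, $\max_{j\le n+1}U_j=o_P(\sqrt{n\gamma_n})$. Hence (2.2) gives

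$$S_n=\sum_{j\le R_n}(U_j-\mathbb EU_j)-\pi(g_n)(n-\bar\tau R_n)+o_P(\gamma_ne_n). \tag{4.5}$$

Also $n-\bar\tau R_n=\sum_{j\le R_n}(\tau_j-\bar\tau)+O_P(1)$.

With probability tending to one, $|R_n-t_n|\le\epsilon n$. On this event, replacing $R_n$ by $t_n$ changes the two sums by at most their oscillations over a deterministic window of length $2\epsilon n$. By Doob's inequality, Lemma 2.6 and (2.4), these oscillations have means at most $c\sqrt{\epsilon n\gamma_n}$ and $c\sqrt\epsilon\,d_n$, respectively. Letting $\epsilon\downarrow0$ proves (4.3).

(ii) Fix $\ell$, and keep in $L_n$ and $D_n$ only the first $N=\lfloor t_n/\ell\rfloor$ groups. At most $N+\ell$ cycles are discarded. By (2.3), Lemma 2.6 and (2.4), the changes in $L_n$ and $D_n$ have $L^1$-norm at most $c\ell^{-1/2}+o(1)$, with $c$ independent of $\ell$. By (4.2) and Lyapunov's theorem, the characteristic function of the modified $L_n$ is $e^{-\sigma^2u^2/2}+O(1/\ell)+o(1)$. It is therefore enough to show that, for fixed $\ell$, the joint characteristic function of the modified variables factorizes asymptotically.

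Let $Y$ and $\Theta$ be the sums of $U_j$ and of $\tau_j-\bar\tau$ over one group, and set

$$\zeta=\exp\{iu(Y-\mathbb EY)/\sqrt{n\gamma_n}\}-1,\qquad \zeta'=\exp\{iv\Theta/e_n\}-1.$$

The error in the factorization is at most $N(\mathbb E|\zeta\zeta'|+|\mathbb E\zeta|\,|\mathbb E\zeta'|)$. We have $|\mathbb E\zeta|\le c/n$. Since $e_n\ge d_n$, we also have

$$\mathbb E|\zeta'|^2\le c\,\mathbb E\min(1,\tau^2/d_n^2)\le cG(d_n)/d_n^2=c/n.$$

So $N|\mathbb E\zeta|\,|\mathbb E\zeta'|\to0$.

For $M>0$ write $Y=\min(Y,M)+(Y-M)_+$. Using $n/\sqrt{n\gamma_n}=a_n\le e_n$, we get

$$n\,\mathbb E|\zeta\zeta'|\le c\,\mathbb E\big[(\min(Y,M)+\mathbb EY)\,|\Theta|\big]+c\,a_n\big\{\mathbb E(Y-M)_+^2\;\mathbb E|\zeta'|^2\big\}^{1/2}.$$

The first term tends to zero by dominated convergence, because $\mathbb EY\to0$ while $\Theta$ is integrable and does not depend on $n$. As $\mathbb E(Y-M)_+^2\le\mathbb EY^3/M\le c\gamma_n/M$, the second term is at most $c/\sqrt M$. Letting $M\to\infty$, and finally $\ell\to\infty$, proves (4.4). □

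**THEOREM 4.1.** (Asymptotic normality) *Assume Conditions 1 and 2, $\nu\{x\}=0$ and $f(x)>0$. Let $\Gamma_n$ be given by* (1.2). *For every initial distribution,*

$$\sqrt{n\gamma_n}\,(f_n(x)-\bar f_n(x))\xrightarrow{\mathcal D}N(0,\sigma^2)\quad\text{if and only if}\quad\Gamma_n\to0.$$

*The sequence on the left is tight if and only if $\sup_n\Gamma_n<\infty$.*

PROOF. (i) By Lemma 2.5,

$$\Gamma_n\asymp\gamma_nG(a_n)=\frac{G(a_n)/a_n^2}{G(d_n)/d_n^2}.$$

The monotonicity of $G(t)$ and $G(t)/t$ places this ratio between $d_n/a_n$ and $(d_n/a_n)^2$. Along any subsequence, therefore, $\Gamma_n$ tends to zero, stays bounded or tends to infinity exactly when $d_n/a_n$ does. Both sufficiency statements now follow from Proposition 4.2.

(ii) Suppose that $\Gamma_n\not\to0$. Then $\mathbb E\tau^2=\infty$, since otherwise $\Gamma_n=O(\gamma_n)$. We claim that

$$Z_n=d_n^{-1}\sum_{j\le t_n}(\tau_j-\bar\tau)$$

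does not tend to zero in probability along any subsequence.

Put $w=(\tau-\bar\tau)/d_n$, which is at least $-1$ for large $n$. Since $G(d_n)\to\infty$,

$$\mathbb E\min(w^2,|w|)\asymp G(d_n)/d_n^2=1/n.$$

For $\lambda=1,2$ we have $e^{-\lambda w}-1+\lambda w\asymp\min(w^2,|w|)$ on $w\ge-1$. As $\mathbb Ew=0$, it follows that $\log\mathbb Ee^{-\lambda Z_n}\asymp1$. The case $\lambda=2$ makes $e^{-Z_n}$ uniformly integrable, and the case $\lambda=1$ keeps its mean away from $1$. This proves the claim.

(iii) Choose a subsequence along which $a_n/e_n\to\rho\in[0,1)$ and $D_n$ converges in distribution to some $D$. If $\Gamma_n$ is unbounded, choose it so that $\rho=0$. Since $D_n=(d_n/e_n)Z_n$ and $d_n/e_n\to1-\rho>0$, part (ii) shows that $\mathbb P(D\ne0)>0$.

By Proposition 4.2, the characteristic function of $(a_n/e_n)\xi_n$ converges along this subsequence to

$$e^{-\rho^2\sigma^2u^2/2}\;\mathbb Ee^{-iuf(x)D}.$$

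If $\xi_n$ converged to $N(0,\sigma^2)$, the second factor would be identically $1$. The same would be true if $\rho=0$ and $\xi_n$ were tight. Since $f(x)>0$, either case contradicts $\mathbb P(D\ne0)>0$. □

We turn to almost sure rates. For independent observations the limit (4.7) below is due to Hall (1981). The last step of the proof follows the method of Feller (1946) for sums with infinite variance.

**THEOREM 4.2.** (Law of the iterated logarithm) *Assume Conditions 1, 2 and 3, $f(x)>0$ and $\epsilon_n=O((n\gamma_n)^{-1/2})$. Suppose that, for some $0<\alpha_1\le\alpha_2<1$,*

$$c^{-1}(n/n')^{\alpha_2}\le\gamma_{n'}/\gamma_n\le c\,(n/n')^{\alpha_1}\qquad(n\le n'). \tag{4.6}$$

*If the series* (1.3) *converges, then for every initial distribution and either choice of sign,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{n\gamma_n}{2\log\log n}}\,(f_n(x)-\bar f_n(x))=\sigma\qquad\text{a.s.} \tag{4.7}$$

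*If it diverges, then $\limsup_n|\xi_n|/\sqrt{\log\log n}=\infty$ a.s.*

PROOF. Put $b_n=\sqrt{2n\gamma_n\log\log n}$ and $A_n=\sqrt{n\log\log n/\gamma_n}$, so that $b_n=\sqrt2\,\gamma_nA_n$. By (4.6), $n\gamma_n\ge n^{1-\alpha_2}/c$. The bound (2.3) and the Borel–Cantelli lemma then give $\max_{j\le n+1}U_j^{(n)}=o(b_n)$ a.s. Observations outside $C$ contribute at most $n\gamma_n\epsilon_n=o(b_n)$ to $S_n$. Hence, by (2.2),

$$S_n=\sum_{j\le R_n}(U_j^{(n)}-\mathbb EU_j^{(n)})-\pi(g_n)(n-\bar\tau R_n)+o(b_n)\qquad\text{a.s.} \tag{4.8}$$

In (i) and (ii) we show that, whether or not (1.3) converges,

$$\limsup_n\ \pm b_n^{-1}\sum_{j\le R_n}(U_j^{(n)}-\mathbb EU_j^{(n)})=\sigma\qquad\text{a.s.} \tag{4.9}$$

(i) Fix $\ell$. Let $Y_l^{(n)}$, $l\ge1$, be the centred sums of the $U_j^{(n)}$, taken either over the successive groups or over the successive separators. Let $\underline v$ and $\bar v$ be the lower and upper limits of $\operatorname{var}(Y_1^{(n)})/\gamma_n$. We claim that, for $\lambda>0$,

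$$\limsup_n\ b_n^{-1}\max_{k\le\lambda n}\Big|\sum_{l\le k}Y_l^{(n)}\Big|\le\sqrt{\lambda\bar v}\qquad\text{a.s.} \tag{4.10}$$

Let $I_i$ be the set of integers in $[(1+\epsilon)^i,(1+\epsilon)^{i+1})$, let $n'=\min I_i$, and put $t=\lfloor\lambda(1+\epsilon)^{i+1}\rfloor$. Consider the i.i.d. vectors $Y_l=(Y_l^{(n)}/\sqrt{\gamma_n})_{n\in I_i}$. On $I_i$ we have $\gamma_n\asymp\gamma_{n'}$, and the cycle sums of $z_nW_n1_C$ are ordered in $n$. Thus (2.3) and Lemma 2.3 give

$$\mathbb E\|Y_1\|_\infty^3\le c\gamma_{n'}^{-1/2},\qquad \mathbb E\Big\|\sum_{l\le t}Y_l\Big\|_\infty\le c\sqrt t.$$

Apply Lemma 2.2 with $v=\bar v+\epsilon$ and $u=(1+\epsilon)\sqrt{2tv\log i}$. For large $i$ the resulting bound is at most $i^{-1-\epsilon}+c(t\gamma_{n'})^{-1/2}$, which is summable. Since $\log i\sim\log\log n$ on $I_i$, letting $\epsilon\downarrow0$ gives (4.10).

The same argument applies along a geometric sequence of values of $n$ when the sums start at deterministic indices depending on $n$.

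(ii) Take $\lambda=1/(\ell\bar\tau)$. The sum in (4.9) consists of $\lfloor R_n/\ell\rfloor\sim\lambda n$ groups, the same number of separators, and fewer than $\ell$ further terms, each of which is $o(b_n)$. By (4.2), $\lambda\underline v$ and $\lambda\bar v$ equal $\sigma^2+O(1/\ell)$ for the groups. For the separators, $\lambda\bar v=O(1/\ell)$. Letting $\ell\to\infty$ in (4.10) gives the upper bound in (4.9), and settles the case $\sigma=0$.

Let $\sigma>0$, and take $\ell$ so large that $\underline v>0$ for the groups. For an integer $M\ge2$ put $n_i=M^i$ and $k_i=\lfloor\lambda n_i\rfloor$. The group sums

$$J_i=\sum_{k_{i-1}<l\le k_i}Y_l^{(n_i)}$$

are independent. By (4.2) and the Berry–Esseen theorem, with $\Phi$ the standard normal distribution function,

$$\mathbb P\big(\pm J_i>\sqrt{2\operatorname{var}(J_i)\log i}\big)\ge1-\Phi(\sqrt{2\log i})-c(n_i\gamma_{n_i})^{-1/2}.$$

These probabilities have infinite sum. Hence $\limsup_i\pm J_i/b_{n_i}\ge\sqrt{\lambda(1-1/M)\underline v}$ a.s.

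By (4.10), the first $k_{i-1}$ groups contribute at most $(\sqrt{\lambda\bar v/M}+o(1))b_{n_i}$ in absolute value. Replacing $k_i$ by $\lfloor R_{n_i}/\ell\rfloor$ changes the sum by $o(b_{n_i})$, as we see by applying the last sentence of (i) to windows of length $2\epsilon n_i$ centred at $k_i$. Letting $M\to\infty$ and then $\ell\to\infty$ proves (4.9).

(iii) The sequence $A_n$ is increasing. By (4.6), for some $\delta>0$,

$$c^{-1}(n'/n)^{1/2+\delta}\le A_{n'}/A_n\le c\,(n'/n)^{1-\delta}\qquad(16\le n\le n'). \tag{4.11}$$

The terms of (1.3) are $B(A_n)/A_n^2$. By Lemma 2.5 and (4.11), that series converges if and only if

$$\sum_{i\ge4}2^i\,G(A_{2^i})/A_{2^i}^2<\infty. \tag{4.12}$$

Suppose that (4.12) holds. Lemma 2.6 and the Borel–Cantelli lemma give

$$\max_{t\le n+1}|T_t-\bar\tau t|=o(A_n)\qquad\text{a.s.}$$

Since $T_{R_n}\le n<T_{R_n+1}$, it follows that $n-\bar\tau R_n=o(A_n)$ a.s. Now (4.8) and (4.9) yield (4.7).

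Suppose that (4.12) fails. Split the following sum at the last index $i$ with $A_{2^i}<\tau$. By (4.11), both parts are dominated by geometric series, and so

$$\sum_{i\ge4}2^i\min\Big(\frac{\tau}{A_{2^i}},\frac{\tau^2}{A_{2^i}^2}\Big)\le c+c\sum_{i\ge4}2^i1_{\{\tau>A_{2^i}\}}.$$

Taking expectations gives $\sum_i2^i\,\mathbb P(\tau>A_{2^i})=\infty$. By (4.11) again, $\sum_j\mathbb P(\tau>MA_j)=\infty$ for every $M$. The $\tau_j$ are independent, so $\limsup_j\tau_j/A_j=\infty$ a.s. Consequently,

$$\limsup_j|T_j-\bar\tau j|/A_j=\infty\qquad\text{a.s.}$$

At $n=T_j$ we have $R_n=j$ and $A_n\asymp A_j$. Since $\pi(g_n)\sim f(x)\gamma_n$ with $f(x)>0$, the second term of (4.8), divided by $b_n$, is a.s. unbounded. The first term, divided by $b_n$, is a.s. bounded by (4.9). This proves the last assertion. □

*Remark 3.* (a) The requirement on $\epsilon_n$ in Theorem 4.2 is automatic when $C=E$ or when $W_n$ is supported in the window. For Lebesgue measure it also holds for exponentially decaying kernels.

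(b) The two criteria are different. Let $\beta_k\asymp k^{-b}$ with $0<b<1$, and let $\gamma_n\asymp n^{-(1-b)/(1+b)}(\log n)^{-u}$. Then (1.2) holds exactly when $u>0$, whereas (1.3) holds exactly when $u>2/(1+b)$.

(c) Under the ergodicity assumption of Campos and Dorea (2005), $B$ is bounded and $\mathbb Ef_n(x)-\bar f_n(x)=O(1/(n\gamma_n))$. Theorem 4.1 and Remark 1(c) then give their asymptotic normality at points with $\nu\{x\}=0$.

(d) Our criteria do not cover atoms, where the problem reduces to a classical one. If $\nu\{x\}>0$, the bounded functions $\gamma_nW_n-1_{\{x\}}$ tend to zero in $L^1(\pi)$. Their stationary covariances at lag $k$ tend to zero and are bounded by $c\beta_k$. When $\sum\beta_k<\infty$, asymptotic normality therefore follows from the central limit theorem for the number of visits to $x$ (Chen (1999)).

*Remark 4.* The following chain, of the type used by Doukhan, Massart and Rio (1994), exhibits both sides of the criteria. On $E=[0,1]$ let $p>1$, $s(y)=y^p$ for $y>0$, $s(0)=1$, and

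$$P(y,\cdot)=(1-s(y))\delta_y+s(y)\phi,\qquad\phi(dz)=(p+1)z^pdz.$$

Lebesgue measure is stationary. For $j\le k$ we have

$$\|P^k(y,\cdot)-\pi\|\le(1-s(y))^j+\|\phi P^{k-j}-\pi\|,$$

and the last term tends to zero as $k-j\to\infty$ by the renewal theorem. So the chain converges from every state and is locally ergodic at every $x>0$. The proof of Lemma 2.5 applies with $m=1$ and this $s$. Since $q_k=\int_0^1(1-y^p)^kdy\asymp k^{-1/p}$, it gives $B(t)\asymp t^{1-1/p}$.

Take uniform weights on the window, with $nh_n\to\infty$. At each $x\in(0,1)$, Theorem 4.1 gives the limit $N(0,2x^{-p}-1)$ if and only if $h_n=o(n^{-(p-1)/(p+1)})$.

The point $x=0$ shows that local uniformity cannot simply be omitted. Started at $1$, the chain visits $[0,h_n]$ by time $n$ with probability at most $nh_n^{p+1}$. If this tends to zero, then $f_n(0)\to0$ in probability, although $f\equiv1$.
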